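# A short proof of the dimension reduction theorem for structured expectation inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Parys, Goulart and Morari showed that several worst-case expectations over unimodal or monotone distributions with known first and second moments are semidefinite programs. Their central theorem concerns a nonnegative loss $\max_i f_i(A_ix)$, where the matrices $A_i\in\mathbb R^{d\times n}$ have full row rank. It replaces a semi-infinite constraint on $\mathbb R^n$ by constraints on $\mathbb R^d$ and linear matrix inequalities. We prove it with one orthogonal projection, which turns the quadratic form of each matrix inequality into a perfect square. The argument also shows that the multiplier variables are redundant, and it allows any rank if the reduced constraints are imposed on the ranges of the $A_i$. We then recover the unimodal and monotone inequalities, assuming as in the original that the rescaled covariance matrix is positive definite.

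***Keywords***— optimal inequalities, moment problems, semidefinite programming, shorted matrices

## 1 Introduction

A decision maker often has to bound the expectation of a loss $L(\xi)$ without knowing the distribution of the random vector $\xi\in\mathbb R^n$. Suppose that the mean $\mu$ and the second moment matrix $S$ are available, and let $\mathcal P(\mu,S)$ be the set of distributions with these moments. If the distribution is also known to lie in a structured class $\mathcal P_s$, the best possible bound is

$$B_{\rm wc}(L,\mathcal P_s,\mu,S):=\sup\big\{\mathbb E_{\mathbb P}\{L(\xi)\}\;\big|\;\mathbb P\in\mathcal P_s\cap\mathcal P(\mu,S)\big\}.\tag{$P$}$$

When $\mathcal P_s$ is the set $\mathcal P_n$ of all distributions on $\mathbb R^n$, this bound is a semidefinite program (SDP) for the probability of leaving a polytope [15] and for convex piecewise affine losses [16]. Shape constraints can be included through mixture representations [10, 13].

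Van Parys, Goulart and Morari [14] gave a general method in two steps. The first absorbs the shape constraint into the loss and the moments. The resulting loss is typically neither an indicator nor piecewise affine, so the earlier SDPs do not apply. The second step, their Theorem 4.1, removes this obstacle by reducing the dimension of the semi-infinite constraint in the dual problem. We refer to the results of [14] by their numbers in the preprint.

The first step is a change of variables, and most of the work lies in the second. The only earlier proof of it that we know rests on an analysis of parametric quadratic programs [14, Appendix A]. That analysis uses optimality conditions, a Lagrangian dual with range conditions, an affine selection of optimal multipliers, and two generalised Schur complements. We replace all of it by an explicit feasible point, which is checked by expanding a square.

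### 1.1 Outline

Section 2 sets up the dual problem and carries out the change of variables. Section 3 recalls the two shape constraints. Section 4 contains the main theorem and its proof, which can be read directly after Section 2.1, followed by the resulting SDPs. No result of [14] is assumed.

| Result | In [14] | Here |
|---|---|---|
| Removal of the shape constraint | Theorem 2.1 | Theorem 2.1 |
| Dimension reduction | Theorem 4.1, via Theorem A.1 | Theorem 4.1 |
| Unimodal inequalities | Corollaries 4.1, 4.2 | Corollary 4.1 |
| Monotone inequalities | Corollaries 4.3, 4.4 | Corollary 4.2 |

Table 1: Correspondence with the results of [14].

### 1.2 Notation

We write $\mathbb S^n$ for the symmetric $n\times n$ matrices and $A^\dagger$ for the pseudo-inverse of $A$. The column vector obtained by stacking $u$ on $s$ is $(u,s)$. For a symmetric matrix $N$ we put $N[u,s]:=(u,s)^\top N(u,s)$. For any matrix $A$ we put $\hat A:=\operatorname{diag}(A,1)$, so that $\hat A(x,s)=(Ax,s)$. The index set $\mathcal I$ is finite and nonempty.

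## 2 Moment problems with and without structure

### 2.1 Duality and earlier work

Collect the dual variables and the moments in the matrices

$$M=\begin{pmatrix}Y&y\\y^\top&y_0\end{pmatrix}\in\mathbb S^{n+1},\qquad \Omega=\begin{pmatrix}S&\mu\\\mu^\top&1\end{pmatrix}.$$

The dual of $(P)$ over $\mathcal P_n$ seeks the cheapest quadratic majorant of the loss:

$$B^d_{\rm wc}(L,\mathcal P_n,\mu,S):=\inf\big\{\operatorname{Tr}(M\Omega)\;\big|\;M[x,1]\ge L(x)\ \ \forall x\in\mathbb R^n\big\}.\tag{$D$}$$

The following fact goes back to Isii [5]. It is needed only for the corollaries, and Appendix A recalls its proof.

**Fact 2.1.** *If $L:\mathbb R^n\to[0,\infty)$ is Borel and $S\succ\mu\mu^\top$, then $B_{\rm wc}(L,\mathcal P_n,\mu,S)=B^d_{\rm wc}(L,\mathcal P_n,\mu,S)$.*

For a loss that depends on a single linear projection of $\xi$, the dimension can be reduced in the primal problem by Popescu's projection property [11]. A maximum over several projections couples the pieces, and [14] therefore reduces each piece separately in the constraint of $(D)$.

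### 2.2 Choquet star classes as random rescalings

**Definition 2.1.** *Let $\lambda\ge0$ be a random variable. The class generated by $\lambda$ consists of the laws of $\lambda\eta$, where $\eta$ is any random vector in $\mathbb R^n$ independent of $\lambda$.*

Every Choquet star simplex of [14] is such a class: its extreme points are the laws of $\lambda x$, and mixing over $x$ gives the law of $\lambda\eta$. Uniqueness of the mixture is not needed below. Write $m_k:=\mathbb E\{\lambda^k\}$.

**Theorem 2.1.** *Let $\mathcal P_s$ be generated by $\lambda$, with $0<m_2<\infty$. Let $L$ be a Borel function for which the expectations in $(P)$ are defined, for instance $L\ge0$. Then*

$$B_{\rm wc}(L,\mathcal P_s,\mu,S)=B_{\rm wc}(L_s,\mathcal P_n,\mu_s,S_s),$$

*where $L_s(x):=\mathbb E\{L(\lambda x)\}$, $\mu_s:=\mu/m_1$ and $S_s:=S/m_2$.*

*Proof.* Let $\xi=\lambda\eta$. Since $\mathbb E\|\xi\|^2=m_2\,\mathbb E\|\eta\|^2$, the two vectors are square integrable together. In that case $\mathbb E\xi=m_1\mathbb E\eta$ and $\mathbb E\xi\xi^\top=m_2\,\mathbb E\eta\eta^\top$. So $\xi$ has moments $(\mu,S)$ exactly when $\eta$ has moments $(\mu_s,S_s)$. For such $\eta$, Fubini's theorem shows that $L_s(\eta)$ is defined almost surely and that $\mathbb EL(\xi)=\mathbb EL_s(\eta)$. □

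This is the argument of [14], written with random variables. The condition on $m_2$ serves to make $\mu_s$ and $S_s$ well defined.

## 3 Two shape constraints

For $\alpha>0$, a distribution $\mathbb P$ is *$\alpha$-unimodal* about the origin if $t^\alpha\mathbb P(C/t)$ is nondecreasing in $t>0$ for each Borel set $C$. By the theorem of Olshen and Savage [8], see also [3], these distributions form the class $\mathcal U_\alpha$ generated by the density $\alpha u^{\alpha-1}$ on $(0,1)$. Here

$$m_1=\frac{\alpha}{\alpha+1},\qquad m_2=\frac{\alpha}{\alpha+2}.\tag{1}$$

For an integer $\gamma\ge1$, let $\mathcal M_\gamma$ be the class generated by the beta density

$$\frac{u^{n-1}(1-u)^{\gamma-1}}{B(n,\gamma)}=\sum_{k=0}^{\gamma-1}c_ku^{n+k-1},\qquad c_k:=\frac{(-1)^k}{B(n,\gamma)}\binom{\gamma-1}{k},$$

on $(0,1)$, where $B$ is the beta function. This is the description of the *$\gamma$-monotone* distributions that [14] quotes from [2] and uses in its proofs. We take it as the definition. Here

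$$m_1=\frac{n}{n+\gamma},\qquad m_2=\frac{n(n+1)}{(n+\gamma)(n+\gamma+1)}.\tag{2}$$

## 4 Dimension reduction and semidefinite programs

Consider a loss $L(x)=\max_{i\in\mathcal I}f_i(A_ix)$ with $A_i\in\mathbb R^{d\times n}$ and arbitrary functions $f_i:\mathbb R^d\to\mathbb R$. For each piece introduce the variables

$$T_i=\begin{pmatrix}T_{1,i}&T_{2,i}\\T_{2,i}^\top&T_{3,i}\end{pmatrix}\in\mathbb S^{d+1},\qquad\Lambda_{1,i}\in\mathbb R^{d\times d},\qquad\Lambda_{2,i}\in\mathbb R^d.$$

The constraints of [14], imposed for all $i\in\mathcal I$, are

$$M\succeq0,\quad T_i\succeq0,\quad
\begin{pmatrix}
\Lambda_{1,i}+\Lambda_{1,i}^\top-T_{1,i}&\Lambda_{2,i}-T_{2,i}&-\Lambda_{1,i}^\top A_i\\
\Lambda_{2,i}^\top-T_{2,i}^\top&y_0-T_{3,i}&y^\top-\Lambda_{2,i}^\top A_i\\
-A_i^\top\Lambda_{1,i}&y-A_i^\top\Lambda_{2,i}&Y
\end{pmatrix}\succeq0\tag{$\mathcal C_1$}$$

and

$$T_i[q,1]\ge f_i(q)\qquad\forall q\in\operatorname{range}A_i.\tag{$\mathcal C_2$}$$

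The range is all of $\mathbb R^d$ when $A_i$ has full row rank, which is the case treated in [14]. We also consider the smaller system

$$T_i\succeq0,\qquad M\succeq\hat A_i^\top T_i\hat A_i.\tag{$\mathcal C_1'$}$$

**Theorem 4.1.** *Suppose that $L(x)=\max_{i\in\mathcal I}f_i(A_ix)\ge0$ for all $x$. For $M\in\mathbb S^{n+1}$ the following are equivalent.*

*(a) $M$ is feasible in $(D)$.*

*(b) There are $T_i,\Lambda_{1,i},\Lambda_{2,i}$ satisfying $(\mathcal C_1)$ and $(\mathcal C_2)$.*

*(c) There are $T_i$ satisfying $(\mathcal C_1')$ and $(\mathcal C_2)$.*

*In particular, $B^d_{\rm wc}(L,\mathcal P_n,\mu,S)$ is the infimum of $\operatorname{Tr}(M\Omega)$ subject to $(\mathcal C_1)$ and $(\mathcal C_2)$, or subject to $(\mathcal C_1')$ and $(\mathcal C_2)$.*

*Proof.* We treat each piece separately and drop its index. The quadratic form of the block matrix in $(\mathcal C_1)$ at $(q,s,x)\in\mathbb R^d\times\mathbb R\times\mathbb R^n$ is

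$$Q=M[x,s]-T[q,s]+2(q-Ax)^\top(\Lambda_1q+s\Lambda_2).\tag{3}$$

Setting $q=Ax$ shows that (b) implies (c). If (c) holds, then $M[x,1]\ge T[Ax,1]\ge f(Ax)$, which gives (a).

Assume (a). Since $M[x,1]\ge0$ for all $x$, scaling and continuity give $M\succeq0$. Write $M=R^\top R$, let $\Pi$ be the orthogonal projector with kernel $R(\ker\hat A)$, and set

$$W:=\Pi R\hat A^\dagger,\qquad T:=W^\top W\succeq0,\qquad\Lambda_1:=T_1,\qquad\Lambda_2:=T_2.$$

Then $W\hat A=\Pi R$, because $\Pi R$ vanishes on $\ker\hat A$.

To check $(\mathcal C_1)$, put $g:=R(x,s)$ and $h:=W(q,s)$. We have $W(q-Ax,0)=h-\Pi g$ and $\Pi h=h$. The last term of (3) is therefore $2(q-Ax,0)^\top T(q,s)=2(h-\Pi g)^\top h=2(h-g)^\top h$, and

$$Q=\|g\|^2-\|h\|^2+2(h-g)^\top h=\|g-h\|^2\ge0.$$

To check $(\mathcal C_2)$, let $q=Ax$ and $s=1$, so that $h=\Pi g$. As $g-\Pi g$ lies in the kernel of $\Pi$, it equals $R(k,0)$ for some $k$ with $Ak=0$. Hence $h=R(x-k,1)$, and

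$$T[q,1]=\|h\|^2=M[x-k,1]\ge f(A(x-k))=f(q).\qquad\square$$

When the $A_i$ have full row rank, the statement about $(\mathcal C_1)$ and $(\mathcal C_2)$ is Theorem 4.1 of [14]. The rank hypothesis appears there in Theorem A.1, on which the proof depends. Without it, $(\mathcal C_2)$ cannot be imposed on all of $\mathbb R^d$. For example, if $n=d=1$, $A=0$ and $f(q)=q^4$, then $L=0$, but no quadratic majorises $f$ on $\mathbb R$.

The matrix $\hat A^\top T\hat A=R^\top\Pi R$ is a classical object. It is the shorted operator of Krein [6] and of Anderson and Trapp [1], and its expression through a square root and a projector is also known; see [9]. Eliminating multipliers from matrix inequalities is likewise a familiar theme in control [4]. Our contribution is the observation that this factorisation, with the multipliers copied from $T$, turns (3) into a square. Singular $M$ then needs no separate treatment.

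Formulation (c) comes at no extra cost. It saves $d^2+d$ variables per piece and lowers the order of each coupling inequality from $n+d+1$ to $n+1$.

### 4.1 Unimodal inequalities

Let $\Xi=\{x\mid a_i^\top x<b_i\ \ \forall i\in\mathcal I\}$ contain the origin, so that $b_i>0$. We discard vacuous inequalities and assume $a_i\ne0$. With $\kappa_\Xi$ the gauge of $\Xi$, the two losses of interest are

$$L_0:=\mathbb 1_{\mathbb R^n\setminus\Xi},\qquad L_1:=(\kappa_\Xi-1)^+.$$

From now on $d=1$ and $A_i=a_i^\top$. We write

$$p_i(t):=T_i[b_it,1]=b_i^2T_{1,i}t^2+2b_iT_{2,i}t+T_{3,i},$$

and $\Omega_s$ for the moment matrix of $(\mu_s,S_s)$. Both corollaries below are proved in Appendix B.

**Corollary 4.1** (Unimodal bounds)**.** *Let $\alpha=v/w$ with positive integers $v,w$. Define $\mu_s,S_s$ using (1), and assume $S_s\succ\mu_s\mu_s^\top$. Then $B_{\rm wc}(L_j,\mathcal U_\alpha,\mu,S)$ is the infimum of $\operatorname{Tr}(M\Omega_s)$ subject to either $(\mathcal C_1)$ or $(\mathcal C_1')$ and, for all $i\in\mathcal I$,*

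$$\begin{aligned}
j=0:&\quad q^v\big(p_i(q^w)-1\big)+1\ge0&&\forall q\ge0,\\
j=1:&\quad q^v\Big(p_i(q^w)-\frac{\alpha}{\alpha+1}q^w+1\Big)-\frac1{\alpha+1}\ge0&&\forall q\ge1.
\end{aligned}$$

The preprint of [14] omits $(\mathcal C_1)$ from the display of its Corollary 4.2, evidently by misprint.

### 4.2 Monotone inequalities

**Corollary 4.2** (Monotone bounds)**.** *Let $\gamma\ge1$ be an integer. Define $\mu_s,S_s$ using (2), and assume $S_s\succ\mu_s\mu_s^\top$. Then $B_{\rm wc}(L_j,\mathcal M_\gamma,\mu,S)$ is the infimum of $\operatorname{Tr}(M\Omega_s)$ subject to either $(\mathcal C_1)$ or $(\mathcal C_1')$ and, for all $i\in\mathcal I$ and $q\ge1$,*

$$\begin{aligned}
j=0:&\quad q^{n+\gamma-1}\big(p_i(q)-1\big)+\sum_{k=0}^{\gamma-1}\frac{c_k\,q^{\gamma-k-1}}{n+k}\ge0,\\
j=1:&\quad q^{n+\gamma-1}\Big(p_i(q)-\frac{n}{n+\gamma}q+1\Big)-\sum_{k=0}^{\gamma-1}\frac{c_k\,q^{\gamma-k-1}}{(n+k)(n+k+1)}\ge0.
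\end{aligned}$$

A univariate polynomial is nonnegative on $[c,\infty)$ exactly when it equals $\sigma_0(q)+(q-c)\sigma_1(q)$, where $\sigma_0,\sigma_1$ are sums of squares of degree at most its own. This condition is semidefinite representable in the coefficients [7]. All four problems are thus SDPs.

## 5 Conclusion

For nonnegative losses, the dimension reduction of [14] follows from one projection and the expansion of a square. The proof shows that the feasible sets in $M$ coincide, and that the multipliers can be removed from every resulting SDP.

## A Strong duality

*Proof of Fact 2.1.* Integrating $M[x,1]\ge L(x)$ gives $B_{\rm wc}\le B^d_{\rm wc}$. For the converse we may assume $B_{\rm wc}<\infty$.

For $Z\succ0$ in $\mathbb S^{n+1}$, let $V(Z)$ be the supremum of $\int L\,\mathrm d\nu$ over nonnegative measures $\nu$ with $\int(x,1)(x,1)^\top\nu(\mathrm dx)=Z$. A multiple of a Gaussian measure is feasible, so $V\ge0$. The function $V$ is positively homogeneous and superadditive, and $V(\Omega)=B_{\rm wc}$. It is finite, since $c\Omega-Z\succ0$ for large $c$ and hence $V(Z)\le cV(\Omega)$.

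A finite concave function on an open convex set has a supergradient at every point [12, Theorem 23.4]. So there is $M$ with

$$V(Z)\le V(\Omega)+\operatorname{Tr}\big(M(Z-\Omega)\big)\qquad\forall Z\succ0.$$

Taking $Z=2\Omega$ and $Z=\Omega/2$ gives $\operatorname{Tr}(M\Omega)=V(\Omega)$. Adding a unit mass at $x$ to the measures feasible for $\Omega$ gives

$$V(\Omega)+L(x)\le V\big(\Omega+(x,1)(x,1)^\top\big)\le V(\Omega)+M[x,1].$$

Thus $M$ is feasible in $(D)$, with value $B_{\rm wc}$. □

## B Proofs of the corollaries

Put $\ell_0:=\mathbb 1_{[1,\infty)}$ and $\ell_1(t):=(t-1)^+$, so that $L_j(x)=\ell_j(\max_ia_i^\top x/b_i)$. The function $\phi_j(t):=\mathbb E\{\ell_j(\lambda t)\}$ is nonnegative and nondecreasing. Hence

$$\mathbb E\{L_j(\lambda x)\}=\phi_j\Big(\max_ia_i^\top x/b_i\Big)=\max_i\phi_j(a_i^\top x/b_i).$$

Apply Theorem 2.1, Fact 2.1 and Theorem 4.1 in turn. They express the bound as the infimum of $\operatorname{Tr}(M\Omega_s)$ subject to $(\mathcal C_1)$ or $(\mathcal C_1')$ and to $p_i(t)\ge\phi_j(t)$ for all $t\in\mathbb R$. Only $t\ge1$ matters. Indeed, $\lambda\le1$ makes $\phi_j$ vanish for $t<1$, while $T_i\succeq0$ gives $p_i\ge0$.

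In both classes the density of $\lambda$ on $(0,1)$ is a finite sum $\sum_ke_ku^{\beta_k-1}$ with $\beta_k>0$. For $t\ge1$, integration over $(0,1/t)$ yields

$$\begin{aligned}
\phi_0(t)&=1-\mathbb P(\lambda t<1)=1-\sum_k\frac{e_k}{\beta_k}\,t^{-\beta_k},\\
\phi_1(t)&=m_1t-1+\mathbb E\{(1-\lambda t)^+\}=m_1t-1+\sum_k\frac{e_k}{\beta_k(\beta_k+1)}\,t^{-\beta_k}.
\end{aligned}$$

*Corollary 4.1.* There is a single term, with $e=\beta=\alpha$. Substitute $t=q^w$ in $p_i(t)\ge\phi_j(t)$ and multiply by $q^v$. This gives the stated inequalities for $q\ge1$. The one for $j=0$ holds automatically on $[0,1]$, where its left side is $q^vp_i(q^w)+1-q^v\ge0$. □

*Corollary 4.2.* Here $e_k=c_k$ and $\beta_k=n+k$. Put $t=q$ and multiply by $q^{n+\gamma-1}$. □

## References

[1] W.N. Anderson, Jr. and G.E. Trapp. Shorted operators II. *SIAM Journal on Applied Mathematics*, 28:60–71, 1975.

[2] E.M.J. Bertin, I. Cuculescu, and R. Theodorescu. *Unimodality of Probability Measures*. Kluwer, 1997.

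[3] S.W. Dharmadhikari and K. Joag-Dev. *Unimodality, Convexity, and Applications*. Academic Press, 1988.

[4] P. Gahinet and P. Apkarian. A linear matrix inequality approach to $H_\infty$ control. *International Journal of Robust and Nonlinear Control*, 4:421–448, 1994.

[5] K. Isii. On sharpness of Tchebycheff-type inequalities. *Annals of the Institute of Statistical Mathematics*, 14:185–197, 1962.

[6] M.G. Krein. The theory of self-adjoint extensions of semi-bounded Hermitian transformations and its applications I. *Matematicheskii Sbornik*, 20:431–495, 1947.

[7] Y. Nesterov. Squared functional systems and optimization problems. In *High Performance Optimization*, pages 405–440. Springer, 2000.

[8] R.A. Olshen and L.J. Savage. A generalized unimodality. *Journal of Applied Probability*, 7:21–34, 1970.

[9] E.L. Pekarev. Shorts of operators and some extremal problems. *Acta Scientiarum Mathematicarum (Szeged)*, 56:147–163, 1992.

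[10] I. Popescu. A semidefinite programming approach to optimal-moment bounds for convex classes of distributions. *Mathematics of Operations Research*, 30:632–657, 2005.

[11] I. Popescu. Robust mean-covariance solutions for stochastic optimization. *Operations Research*, 55:98–112, 2007.

[12] R.T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[13] B.P.G. Van Parys, P.J. Goulart, and D. Kuhn. Generalized Gauss inequalities via semidefinite programming. *Mathematical Programming*, 156:271–302, 2016.

[14] B.P.G. Van Parys, P.J. Goulart, and M. Morari. Distributionally robust expectation inequalities for structured distributions. *Mathematical Programming*, 173:251–280, 2019.

[15] L. Vandenberghe, S. Boyd, and K. Comanor. Generalized Chebyshev bounds via semidefinite programming. *SIAM Review*, 49:52–64, 2007.

[16] S. Zymler, D. Kuhn, and B. Rustem. Distributionally robust joint chance constraints with second-order moment information. *Mathematical Programming*, 137:167–198, 2013.
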